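# STOCHASTIC APPROXIMATION WITH AVERAGED ITERATES: THE LARGEST WINDOW WHEN THE POISSON SOLUTION IS ONLY BOUNDED

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subject of this paper is the recursion

$$X_{n+1}=X_n+a_n[g(X_n,\xi_n)+\zeta_n],\qquad a_n=n^{-\gamma},\quad 0<\gamma<1,$$

where $\{\xi_n\}$ is exogenous correlated noise and $\{\zeta_n\}$ is an independent white noise with all moments, possibly absent. Kushner and Yang [*SIAM J. Control Optim.*, 31 (1993), pp. 1045–1062] obtained optimal averaging for $\gamma>2/3$, assuming that a conditional sum of the noise (the Poisson solution) is bounded and is Lipschitz in the state. We drop the Lipschitz condition and assume instead that the centered update is uniformly of class $C^s$, $s\ge1$. Under standard stability conditions and an invariance principle for the noise at the root, we find the largest window of averaging that works for every such problem.

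For $s<2$, the average of all iterates is optimal throughout the class if and only if $\gamma>(s+2)/(4s)$. If the white noise has nonsingular covariance, the threshold falls to $2/(s+2)$. For $s\ge2$ it is $1/2$, with a logarithmic loss in the window at $s=2$. In particular, the exponent $2/3$ is exact for Lipschitz updates with nonsingular white noise. The counterexample for the first threshold uses nonstationary noise. The others use stationary Markov noise.

**Key words.** stochastic approximation, averaged iterates, window of averaging, Poisson equation, lower bounds

**AMS subject classifications.** 62L20, 60F05, 60F17

## 1. Introduction

We study the stochastic approximation (SA) in $\mathbb R^d$

$$X_{n+1}=X_n+a_n[g(X_n,\xi_n)+\zeta_n],\qquad a_n=n^{-\gamma},\quad 0<\gamma<1.\tag{1.1}$$

The mean field $\bar g$ has a stable root, which we place at the origin. Write $\psi_n(x)=g(x,\xi_n)-\bar g(x)$. Polyak and Juditsky [1] and Ruppert [2] found that $\overline X_n=n^{-1}\sum_{j\le n}X_j$ can have the optimal asymptotic covariance $V$ without any tuning of the gains.

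Kushner and Yang [3] asked how many consecutive iterates can be averaged when the noise is a general process. They considered

$$M^n(t)=\frac1{\sqrt{q_n}}\sum_{j=n}^{n+q_nt}X_j,\tag{1.2}$$

where the "window" satisfies

$$q_na_n\to\infty,\qquad q_n\le k_0n\ \text{ for some }k_0<\infty.\tag{1.3}$$

Their Theorem 3.1 gives convergence of $M^n(\cdot)$ to a Wiener process with covariance $Vt$ when $q_na_n^{3/2}\to0$. For $q_n=n$ this means $\gamma>2/3$. The dependence in the noise is controlled through

$$\Gamma_n(x)=\frac1{a_n}\sum_{j=n}^\infty a_jE_n\psi_j(x),\tag{1.4}$$

where $E_n$ is expectation given the past. This is a weighted form of the solution of the Poisson equation [4]. Condition (A3.2) of [3] says that $\Gamma_n$ is bounded, and (A3.4) says that it is Lipschitz.

Later work on Markov noise has reached the range $\gamma>1/2$; see Liang [5], Fort [6], and Borkar et al. [7]. In each of these, regularity of the Poisson solution in $x$ is either assumed or follows from geometric ergodicity and regularity of the data. Lauand and Meyn [8] showed that a bias of order $a_n$ prevents the use of $\gamma<1/2$.

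We ask what remains if $\Gamma_n$ is merely bounded. Smoothness of $g$ does not pass to $\Gamma_n$, since the noise can contain components that are small, vary quickly in $x$, and have long memory. In our examples $\Gamma_n$ has oscillations of order one on arbitrarily small scales.

For exogenous noise and $\psi_n$ uniformly of class $C^s$, $s\ge1$, we determine the exact order $b_n$ of the worst-case distance between (1.1) and its linearization. Under the conditions of §2, a window (1.3) works for every problem in the class if and only if $q_nb_n^2\to0$. The order $b_n$ and the resulting threshold $\gamma_*$ for $\overline X_n$ are as follows, with $\Sigma=\operatorname{cov}\zeta_n$.

| Case | Smoothness | $\Sigma$ | $b_n$ | $\gamma_*$ |
|---|---|---|---|---|
| I | $1\le s<2$ | arbitrary | $a_n^{2s/(s+2)}$ | $(s+2)/(4s)$ |
| II | $1\le s<2$ | nonsingular | $a_n^{(s+2)/4}$ | $2/(s+2)$ |
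| III | $s=2$ | arbitrary | $a_n\log(n+1)$ | $1/2$ |
| IV | $s>2$ | arbitrary | $a_n$ | $1/2$ |

To our knowledge, the upper bounds under these hypotheses and the lower bounds in Cases I–III are new. The lower bound in Case IV is the known bias of [8], and is included to complete the table.

The martingale decomposition and the perturbed Liapunov function are those of [3], [4]. We also use the classical energy inequality for increasing processes [9] and the Littlewood–Paley decomposition [10]. The idea that an independent noise averages a rough function scale by scale comes from work on regularization by noise, such as [11].

The results are stated and discussed in §2. The upper bounds are proved in §3, and the examples are constructed in §4. The Appendix proves a moment bound.

## 2. The largest window of averaging

Let $X_1$ be nonrandom, let $\mathcal F_n=\sigma(\xi_i,\zeta_i;\ i<n)$, and let $E_n$ denote expectation given $\mathcal F_n$. Conditional expectations are computed from the transition kernels of the noise. They are therefore jointly measurable, and $\mathcal F_n$-measurable values can be substituted for $x$. Limits of summation are rounded down, and $\Rightarrow$ denotes weak convergence, in the Skorohod topology for processes.

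*Condition A2.1.* The sequence $\{\xi_n\}$ is exogenous, with values in a Polish space, and $g$ is measurable. The $\zeta_n$ are i.i.d., are independent of $\{\xi_n\}$, and have mean zero, covariance $\Sigma$, and moments of all orders. The choice $\zeta_n=0$ is allowed.

*Condition A2.2.* The function $\bar g$ is Lipschitz, and $|\bar g(x)-Gx|\le K|x|^2$ for a matrix $G$ whose eigenvalues have negative real parts. There is a $C^2$ function $W$ with bounded Hessian such that, for some $c>0$,

$$c|x|^2\le W(x)\le K|x|^2,\qquad \nabla W(x)\cdot\bar g(x)\le-cW(x).$$

*Condition A2.3.* The series (1.4) converges, and $\big|\sum_{j=n}^ma_jE_n\psi_j(x)\big|\le Ka_n$ for all $m\ge n$, all $x$, and all sample points.

*Condition A2.4.* Write $s=l+\alpha\ge1$, where $l$ is an integer and $0<\alpha\le1$. The function $\psi_n$ and its derivatives up to order $l$ are bounded by $K$, and those of order $l$ are $\alpha$-Hölder with constant $K$.

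*Condition A2.5.* For the window in question, $q_n^{-1/2}\sum_{j=n}^{n+q_nt}[\psi_j(0)+\zeta_j]$ converges weakly to a Wiener process with covariance $R_0t$.

**Comments on the conditions.** Condition (A2.3) is the mixing condition (A3.2) of [3], with the mode of convergence made explicit. In (A2.4), $s=1$ means Lipschitz and $s=2$ means a Lipschitz gradient. Condition (A2.5) involves only the noise at the root and serves to identify the limit. We assume no stationarity, and $\zeta_n$ need not have a density.

Put $V=G^{-1}R_0(G^{-1})'$, and define the linearized algorithm by

$$L_{n+1}=L_n+a_n[GL_n+\psi_n(0)+\zeta_n],\qquad L_1=X_1.\tag{2.1}$$

**THEOREM 2.1.** *Assume* (A2.1)–(A2.4), *and let $b_n$ be given by any case of the table that applies. Then*

$$\big(E|X_n-L_n|^2\big)^{1/2}=O(b_n).\tag{2.2}$$

*If also* (1.3) *and* (A2.5) *hold and $q_nb_n^2\to0$, then $M^n(\cdot)$ converges weakly to a Wiener process with covariance $Vt$.*

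**THEOREM 2.2.** *Fix one of the four cases, a value of $s$ in its range, $\gamma\in(0,1)$, and a window* (1.3) *with $\limsup q_nb_n^2>0$. There is a scalar problem in that case, with $\bar g(x)=-x$ and satisfying* (A2.1)–(A2.5), *such that*

(i) *$X_n/\sqrt{a_n}$ converges in distribution to a centered, nondegenerate normal law;*

(ii) *$M^n(1)$ does not converge in distribution to a centered normal law, and it is not tight if $\limsup q_nb_n^2=\infty$.*

*In Cases* II–IV, *$\{\xi_n\}$ is a stationary ergodic Markov chain, and $\zeta_n$ can have any law allowed in that case. In Case* I, *$\zeta_n=0$ and $\{\xi_n\}$ is not stationary.*

**COROLLARY 2.3.** *Fix a case and $s$. Then $\sqrt n\,\overline X_n\Rightarrow N(0,V)$ for every problem in that case satisfying* (A2.1)–(A2.5) *with $q_n=n$ if and only if $\gamma>\gamma_*$.*

**Discussion of the theorems.**

(a) *The exponent $2/3$.* In Case II with $s=1$, the condition $q_nb_n^2\to0$ is precisely the condition $q_na_n^{3/2}\to0$ of [3]. For this class, the window of [3] remains valid without their condition (A3.4), and it cannot then be enlarged by any amount.

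(b) *The role of the white noise.* For Lipschitz updates, a nonsingular white component lowers the threshold from $3/4$ to $2/3$. Independent signs of any fixed small amplitude in each coordinate will do. If such a component is added deliberately, it increases $V$ by $G^{-1}\Sigma(G^{-1})'$.

(c) *Smooth updates.* If $\psi_n$ has a Lipschitz gradient, the whole range $\gamma>1/2$ is available with no assumption of continuity on $\Gamma_n$.

(d) *What is not covered.* State dependent noise and discontinuous $g$, both allowed in [3], are not treated. Sharpness is meant over the class, and the examples for $s<2$ depend on the gains or the window. We do not know whether the threshold in Case I can be lowered for stationary noise.

## 3. Averaging over windows with $q_nb_n^2\to0$

Throughout this section (A2.1)–(A2.4) hold. The letters $C,c$ denote positive constants that do not depend on time indices, starting points $y$, or the scale $\rho$ introduced below. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $\|\cdot\|_{p,j}=(E_j|\cdot|^p)^{1/p}$. Let $\Pi(j,k)=(I+a_kG)\cdots(I+a_jG)$, with an empty product equal to $I$.

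Put $\theta_k=a_{k+1}/a_k$, so that $0\le1-\theta_k\le1/k$. By (1.4),

$$\psi_k(x)=D_k(x)+\Gamma_k(x)-\theta_k\Gamma_{k+1}(x),\qquad E_kD_k(x)=0,\tag{3.1}$$

where the first equality defines $D_k$. Both $\Gamma_k$ and $D_k$ are uniformly bounded, and neither depends on $\{\zeta_i\}$.

**LEMMA 3.1.** *For every $p<\infty$, $\|X_n\|_p+\|L_n\|_p\le C_p\sqrt{a_n}$.*

The proof is in the Appendix. The next lemma takes the place of smoothness of $\Gamma_k$. It says that a bounded Poisson solution of a small noise must change slowly in time.

**LEMMA 3.2.** *Let $m\le Kj$. Suppose that for $j\le k<j+m$,*

$$f_k=d_k+u_k-\theta_ku_{k+1},$$

*where $u_k$ is $\mathcal F_k$-measurable, $d_k$ is $\mathcal F_{k+1}$-measurable, and $E_kd_k=0$. If $|u_k|\le K$ and $|f_k|\le\varepsilon\le K$ throughout, then*

$$\sum_{k=j}^{j+m-1}E_j\big(|u_{k+1}-u_k|^2+|d_k|^2\big)+E_j\max_{l\le m}\Big|\sum_{k=j}^{j+l-1}f_k\Big|^2\le C(1+m\varepsilon).$$

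*Proof.* We have $|E_k(u_{k+1}-u_k)|\le\varepsilon+K/k$. Sum the identity

$$|u_{k+1}-u_k|^2=|u_{k+1}|^2-|u_k|^2-2u_k\cdot(u_{k+1}-u_k)$$

and apply $E_j$ to bound the increments of $u$. The bound for $d_k$ follows from $|d_k|\le\varepsilon+|u_{k+1}-u_k|+K/k$. The partial sums of $f_k-d_k$ are bounded, so Doob's inequality gives the last term. □

**Decomposition into scales.** Take a real, even Schwartz function $\phi$ whose Fourier transform is $1$ for $|\omega|\le1$ and $0$ for $|\omega|\ge2$. Let $\phi_\rho=\rho^{-d}\phi(\cdot/\rho)$. For bounded $h$, define

$$h^{1}=h*\phi,\qquad h^{\rho}=h*(\phi_\rho-\phi_{2\rho}),\quad \rho=\tfrac12,\tfrac14,\dots.$$

Sums over $\rho$ run over these dyadic values. The spectrum of $h^\rho$ (the support of its Fourier transform) lies in $\{\rho|\omega|\le2\}$. For $\rho<1$ it lies in $\{1/2\le\rho|\omega|\le2\}$.

The moments of $\phi$ of positive order vanish, so Taylor's formula and (A2.4), together with (A2.3), give

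$$\psi_k=\sum_\rho\psi_k^\rho,\qquad|\psi_k^\rho|\le C\rho^s,\qquad|\nabla^i\Gamma_k^\rho|\le C\rho^{-i},\quad i=0,1,2.\tag{3.2}$$

The identity (3.1) holds for $(\psi^\rho,D^\rho,\Gamma^\rho)$.

Let $\pi(u)$ be the probability density proportional to $(1+|u|)^{-d-1}$. Since $h^\rho=h^\rho*\phi_{\rho/2}$ and $\nabla\phi$ decays rapidly, the Cauchy–Schwarz inequality yields, for all $x,z$,

$$\rho^2|\nabla h^\rho(x)|^2\le C\Big(1+\frac{|x-z|}\rho\Big)^{d+1}\int|h^\rho(z+\rho u)|^2\pi(u)\,du.\tag{3.3}$$

**A comparison process.** Fix a large $n$, and set $a=a_n$ and $N=\lceil1/a\rceil$. For indices in $[n,n+N]$ we have $a/2\le a_k\le a$, and the matrices $\Pi(j,k)$ and their inverses are bounded. Let $Y^{j,y}$ solve

$$Y_{k+1}=Y_k+a_k[GY_k+D_k(0)+\zeta_k],\qquad Y_j=y.$$

Put $H(y)=1+|y|/\sqrt a$. For $n\le j<j+m\le n+N$, the inequalities of Burkholder and Gronwall give

$$\Big\|\max_{j\le k\le j+m}|Y_k^{j,y}-y|\Big\|_{p,j}\le C_p\,a\sqrt m\,H(y).\tag{3.4}$$

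It follows that $\|Y_k^{j,y}\|_{p,j}\le C_p\sqrt a\,H(y)$ and $\|Y_{k+1}^{j,y}-Y_k^{j,y}\|_{p,j}\le C_p\,aH(y)$.

**LEMMA 3.3.** *Let $n\le j<j+m\le n+N$, and suppose that $R:=a\sqrt m\le2\rho$. Let $z=y$; if $m=N$, the choice $z=0$ is also allowed. Then for $l\le m$,*

$$\Big\|\sum_{k=j}^{j+l-1}\big[\psi_k^\rho(Y_k^{j,y})-\psi_k^\rho(z)\big]\Big\|_{2,j}\le CH(y)^{d+3}\,\frac R\rho\,\sqrt{1+m\rho^s}.$$

*Proof.* Write $Y_k=Y_k^{j,y}$, $\delta_k=Y_{k+1}-Y_k$, and $\Delta_k=\Gamma^\rho_{k+1}-\Gamma^\rho_k$. Set

$$\Theta=1+\max_{j\le k\le j+m}|Y_k-z|/R.$$

By (3.4), $\|\Theta\|_{p,j}\le C_pH(y)$. When $z=0$, this uses $R\ge\sqrt a$. Define

$$e_k=\int\big(|\Delta_k|^2+|D_k^\rho|^2\big)(z+\rho u)\,\pi(u)\,du,\qquad\mathcal E=\sum_{k=j}^{j+m-1}e_k.$$

The $e_k$ are bounded and $\mathcal F_{k+1}$-measurable. Apply Lemma 3.2 at each point $z+\rho u$. This gives $E_i\sum_{k=i}^{j+m-1}e_k\le C(1+m\rho^s)$ for every $i\ge j$. Since $\mathcal E^2\le2\sum_ke_k\big(e_k+\sum_{i>k}e_i\big)$, conditioning the inner sum on $\mathcal F_{k+1}$ gives

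$$\|\mathcal E\|_{2,j}\le C(1+m\rho^s).\tag{3.5}$$

Write $\tilde h(x)=h^\rho(x)-h^\rho(z)$. By (3.1) and Taylor's formula,

$$\begin{aligned}\tilde\psi_k(Y_k)={}&\big[\tilde\Gamma_k(Y_k)-\tilde\Gamma_{k+1}(Y_{k+1})\big]+(1-\theta_k)\tilde\Gamma_{k+1}(Y_k)\\&+\nabla\Gamma_k^\rho(Y_k)\delta_k+O(|\delta_k|^2/\rho^2)\\&+\tilde D_k(Y_k)+\nabla\Delta_k(Y_k)\delta_k.\end{aligned}$$

We sum each line over $k$. The first line gives at most $C\Theta R/\rho$, by (3.2).

In the second line, the part $a_k(D_k(0)+\zeta_k)$ of $\delta_k$ gives a martingale of norm at most $CR/\rho$. The part $a_kGY_k$ gives a norm at most $Cma^{3/2}H(y)/\rho\le CH(y)R/\rho$. The remainders give at most $CH(y)^2R^2/\rho^2$.

For the third line, apply (3.3) on the segment from $z$ to $Y_k$. This yields

$$\sum_k|\tilde D_k(Y_k)|^2\le C\frac{R^2}{\rho^2}\Theta^{d+3}\mathcal E,\qquad\Big(\sum_k|\nabla\Delta_k(Y_k)\delta_k|\Big)^2\le\frac C{\rho^2}\Theta^{d+1}\mathcal E\sum_k|\delta_k|^2.$$

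The $\tilde D_k(Y_k)$ are martingale differences. Hölder's inequality and (3.5) now complete the proof. □

**Proof of Theorem 2.1.** Let $Y_k=Y_k^{n,X_n}$. By Lemma 3.1 and (3.4), every moment of $H(Y_k)$ is bounded uniformly for $n\le k\le n+N$. Parts 1–3 will show that

$$\max_{l\le N}\Big\|\sum_{k=n}^{n+l-1}[\psi_k(Y_k)-\psi_k(0)]\Big\|_2\le C\,\frac{b_n}a.\tag{3.6}$$

Parts 4 and 5 deduce the theorem. In all four cases we have $a+a^{(s+2)/4}\le Cb_n$; for Case I this uses $8s\le(s+2)^2$.

*Part 1. The scales $\rho\ge\sqrt a$.* Use Lemma 3.3 with $j=n$, $m=N$, and $z=0$. The scale $\rho$ contributes to (3.6) at most

$$C\frac{\sqrt a}\rho\sqrt{1+\rho^s/a}\le C\Big(\frac{\sqrt a}\rho+\rho^{s/2-1}\Big).$$

The sum over $\sqrt a\le\rho\le1$ is $O(a^{(s-2)/4})$ for $s<2$, $O(\log(1/a))$ for $s=2$, and $O(1)$ for $s>2$. Each of these is $O(b_n/a)$.

*Part 2. The scales $\rho<\sqrt a$, without use of the white noise.* We estimate the sums of $\psi_k^\rho(0)$ and of $\psi_k^\rho(Y_k)$ separately, using

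$$\min\{t,\sqrt{1+t}\}\le\sqrt{2t},\qquad t\ge0.\tag{3.7}$$

By (3.2), Lemma 3.2, and (3.7), the sum of the $\psi_k^\rho(0)$ has norm at most $C\sqrt{N\rho^s}$. Moreover,

$$\sum_{\rho<\sqrt a}\sqrt{N\rho^s}\le Ca^{(s-2)/4}\le Cb_n/a.\tag{3.8}$$

The sum of the $\psi_k^\rho(Y_k)$ is always bounded by $CN\rho^s$. If $s\ge2$, these bounds add up to $O(1)$, which proves (3.6) in Cases III and IV.

Now let $s<2$. The scales $\rho<a^{3/4}$ contribute at most $CNa^{3s/4}\le CNa^{(s+2)/4}$, since $s\ge1$. It remains to treat $a^{3/4}\le\rho<\sqrt a$.

Put $T=\lceil\rho^2/a^2\rceil\le N$. Cut $[n,n+l)$ into consecutive blocks of length $T$, the last possibly shorter. For a block starting at $j$, define

$$B(y)=\sum_{k\in\text{block}}\psi_k^\rho(Y_k^{j,y}).$$

The actual block sum is $B(Y_j)$. Lemma 3.3 with $z=y$, combined with Lemma 3.2 at the point $y$, bounds $\|B(y)\|_{2,j}$ by $CH(y)^{d+3}\sqrt{1+T\rho^s}$. Also $|B(y)|\le CT\rho^s$. Hence, by (3.7),

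$$\|B(y)\|_{2,j}\le CH(y)^{d+3}\sqrt{T\rho^s}.\tag{3.9}$$

There are at most $2N/T$ blocks. By the triangle inequality, the scale $\rho$ contributes at most

$$CN\min\{\rho^s,\ a\rho^{s/2-1}\}.$$

The two entries agree at $\rho=a^{2/(s+2)}$, and the minimum decreases geometrically on either side. The sum over $\rho$ is therefore $O(Na^{2s/(s+2)})$. This proves (3.6) in Case I.

*Part 3. The effect of nonsingular white noise.* Keep the scale $\rho$ and the blocks of Part 2. We show that the block sums are almost orthogonal.

Let $\bar B(y)=E_jB(y)$. This bounded function depends on the past only through $\xi_1,\dots,\xi_{j-1}$. Since $Y_k^{j,y}=\Pi(j,k-1)y+Y_k^{j,0}$, its spectrum lies in an annulus $\{c_1\le\rho|\omega|\le c_2\}$ with fixed $c_1,c_2>0$. Thus $\bar B=\bar B*h$, where $h=\rho^{-d}h_0(\cdot/\rho)$ for a fixed even Schwartz function $h_0$ with spectrum in a slightly larger annulus.

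For $n\le i\le j$, write

$$Y_j=y'+Z,\qquad Z=\sum_{k=i}^{j-1}\Pi(k+1,j-1)a_k\zeta_k.$$

The variable $Z$ is independent of $(\mathcal F_i,y',\bar B)$, and $\|Z\|_p+\|y'\|_p\le C_p\sqrt a$. With $h_Z(z)=Eh(z-Z)$, we obtain

$$E_iB(Y_j)=E_i\int\bar B(y'+z)h_Z(z)\,dz.\tag{3.10}$$

We claim that, for a fixed integer $A$ and all large $n$,

$$\int|h_Z|\le C\,2^{-(j-i)/(AT)}.\tag{3.11}$$

Let $f$ be integrable, with spectrum in the larger annulus at scale $\rho$. By Bernstein's inequality, $\int|\nabla^3f|\le C\rho^{-3}\int|f|$. Also $f=\operatorname{div}F$ with $\int|F|\le C\rho\int|f|$. To obtain $F$, multiply the Fourier transform of $f$ by a constant times $\omega/|\omega|^2$, smoothly cut off outside the annulus.

Consider $AT$ consecutive summands of $Z$, and first replace them by independent centered Gaussian variables with the same covariances. Since $\Sigma$ is nonsingular, their sum has covariance at least $cA\rho^2I$. Its density $p$ therefore satisfies

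$$\int|f*p|\le C\int|F|\int|\nabla p|\le CA^{-1/2}\int|f|.$$

Now restore the original summands one at a time, as in Lindeberg's method. A third-order Taylor expansion bounds the total change in $L^1$ by

$$CATa^3\int|\nabla^3f|\le CA\frac a\rho\int|f|\le CAa^{1/4}\int|f|.$$

Choose $A$ large and then $n$ large. Convolution with the law of these $AT$ summands then multiplies $\int|f|$ by at most $1/2$. Convolution does not enlarge the spectrum, so this can be repeated for successive groups. This proves (3.11).

Since $\rho\le\sqrt a$, we have $\int H(z)^{2d+6}|h_Z(z)|\,dz\le C$. Also $H(y'+z)\le H(y')H(z)$. By (3.9)–(3.11) and the Cauchy–Schwarz inequality,

$$\|E_iB(Y_j)\|_2\le C\sqrt{T\rho^s}\;2^{-(j-i)/(2AT)}.$$

Let $B_1,B_2,\dots$ be the successive block sums. For $\mu<\nu$, conditioning at the end of block $\mu$ gives

$$|E(B_\mu\cdot B_\nu)|\le CT\rho^s\,2^{-(\nu-\mu)/(2A)}.$$

Together with (3.9), this shows that $\|\sum_\nu B_\nu\|_2\le C\sqrt{N\rho^s}$. By (3.8), the bound (3.6) holds in Case II.

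*Part 4. Proof of* (2.2). For $n\le k\le n+N$, with all sums taken over $n\le i<k$,

$$\begin{aligned}X_k-Y_k={}&\sum a_i\big[G(X_i-Y_i)+\psi_i(X_i)-\psi_i(Y_i)\big]+\sum a_i\big[\bar g(X_i)-GX_i\big]\\&+\sum a_i\big[\psi_i(0)-D_i(0)\big]+\sum a_i\big[\psi_i(Y_i)-\psi_i(0)\big].\end{aligned}$$

The second sum has $L^2$ norm $O(a)$, by (A2.2) and Lemma 3.1. The third equals $a_n\Gamma_n(0)-a_k\Gamma_k(0)=O(a)$. The fourth has norm $O(b_n)$, by (3.6) and summation by parts. Since $\psi_i$ is Lipschitz, Gronwall's inequality gives $\|X_k-Y_k\|_2\le Cb_n$.

In the same way, $|L_k-Y_k^{n,L_n}|\le Ca$. Therefore

$$\|X_k-L_k-\Pi(n,k-1)(X_n-L_n)\|_2\le Cb_n,\qquad n\le k\le n+N.\tag{3.12}$$

Choose an inner product in which $|I+a_iG|\le1-ca_i$ for large $i$. In its norm, (3.12) gives

$$\|X_{n+N}-L_{n+N}\|_2\le e^{-c/2}\|X_n-L_n\|_2+Cb_n.$$

Because $b_{n+N}/b_n\to1$, iteration proves (2.2) at the ends of successive intervals of this form. Inequality (3.12) covers the indices between them.

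*Part 5. The windows.* Assume (1.3) and fix $t_0$. By (2.2), replacing $X_j$ by $L_j$ changes $M^n(t)$, uniformly for $t\le t_0$, by a variable of $L^2$ norm $O(\sqrt{q_n}\,b_n)$. From (2.1),

$$G\sum_{j=n}^kL_j=-\sum_{j=n}^k[\psi_j(0)+\zeta_j]+\sum_{j=n}^k\frac{L_{j+1}-L_j}{a_j}.\tag{3.13}$$

For $k\le n+q_nt_0$, summation by parts bounds the last sum by $Ca_n^{-1}\max_j|L_j|$, where $n\le j\le n+q_nt_0+1$.

On any $N$ consecutive indices in this range, $\|\max|L_j|\|_4\le C\sqrt{a_n}$. This follows from Lemma 3.1, (3.1), and the inequalities of Burkholder and Gronwall. The range is covered by $O(q_na_n)$ such intervals. After division by $\sqrt{q_n}$, the maximum over $k$ of the last sum in (3.13) thus has $L^4$ norm $O((q_na_n)^{-1/4})\to0$.

If $q_nb_n^2\to0$, the asserted weak convergence now follows from (A2.5). □

Lemma 3.2 shows that the first sum on the right of (3.13) has $L^2$ norm $O(\sqrt{q_n})$. So Part 5 also proves, for every window (1.3), that

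$$\|M^n(1)\|_2\le C(1+\sqrt{q_n}\,b_n).\tag{3.14}$$

## 4. The window cannot be increased

**Proof of Theorem 2.2.** Let $\{\eta_n,\ n\in\mathbb Z\}$ be independent symmetric signs, independent of $\{\zeta_n\}$. In every example, $d=1$, $X_1=0$, and $g(x,\xi_n)=-x+\psi_n(x)$.

*Part 1. Reduction to a bound on the mean.* Choose $n_k\to\infty$ along which $q_nb_n^2$ tends to its upper limit $\ell\in(0,\infty]$. To prove (ii), it suffices to show that, for large $n=n_k$,

$$E\psi_j(X_j)\ge cb_n,\qquad 3n/4\le j\le(1+k_0)n.\tag{4.1}$$

Indeed, $EX_{j+1}=(1-a_j)EX_j+a_jE\psi_j(X_j)$. The product of the factors $1-a_j$ over $[3n/4,n)$ decreases faster than any power of $n$. Hence $EX_j\ge cb_n$ throughout the window, and

$$EM^n(1)\ge c\sqrt{q_n}\,b_n.\tag{4.2}$$

If $\ell<\infty$, then (3.14) makes $\{M^{n_k}(1)\}$ uniformly integrable, and (4.2) excludes a centered limit. If $\ell=\infty$, then (3.14), (4.2), and the Paley–Zygmund inequality show that $|M^{n_k}(1)|\ge c\sqrt{q_{n_k}}\,b_{n_k}$ with probability bounded away from zero. The sequence is then not tight.

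In Cases II–IV we will have $\psi_n(0)=\eta_n$, so (A2.5) is Donsker's theorem. By Lindeberg's theorem, $L_n/\sqrt{a_n}\Rightarrow N(0,(1+\Sigma)/2)$. Since $b_n=o(\sqrt{a_n})$, (2.2) gives

$$X_n/\sqrt{a_n}\Rightarrow N(0,(1+\Sigma)/2),\tag{4.3}$$

which is (i).

*Part 2. A bounded noise with long memory.* For $r>0$ with $r^s\le1/4$, consider

$$Q^r_{n+1}=(1-r^s)Q_n^r+\tfrac12r^{s/2}\eta_n\big(1-(Q_n^r)^2\big).\tag{4.4}$$

For either sign, the right side is an increasing map of $[-1,1]$ into itself. Two solutions driven by the same signs stay ordered, and their mean difference contracts by $1-r^s$ at each step. Starting in the remote past therefore gives a stationary solution that is a function of $\{\eta_i,\ i<n\}$. It has mean zero. Squaring (4.4) gives $(2r^s-r^{2s})E(Q_n^r)^2\le r^s/4$, so $E(Q_n^r)^2\le1/4$.

For a countable set of scales $\mathcal R$ and a smooth, compactly supported function $\chi$ with $\chi(0)=0$ and $|\chi'|\le3$, put

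$$\psi_n(x)=\eta_n+\sum_{r\in\mathcal R}r^sQ_n^r\,\chi(x/r),\qquad\xi_n=\big(\eta_n,(Q_n^r)_{r\in\mathcal R}\big).\tag{4.5}$$

Then $\{\xi_n\}$ is a stationary ergodic Markov chain. Since $|E_nQ_j^r|\le(1-r^s)^{j-n}$ for $j\ge n$,

$$\sum_{j\ge n}a_j|E_n\psi_j(x)|\le a_n\sum_{r\in\mathcal R}|\chi(x/r)|.\tag{4.6}$$

In Parts 3 and 4, the last sum will be bounded and (A2.4) will hold. Thus Lemma 3.1 will be available.

Let $h_j^r=E[Q_j^r\chi(X_j/r)]$, so that $E\psi_j(X_j)=\sum_rr^sh_j^r$. We have

$$X_{j+1}-X_j=a_j(\eta_j+\zeta_j)+O(a_j|X_j|).$$

Expand $\chi(X_{j+1}/r)$ about $X_j/r$, multiply by (4.4), and take expectations. The result is

$$h_{j+1}^r=(1-r^s)h_j^r+\tfrac12a_jr^{s/2-1}E\big[(1-(Q_j^r)^2)\chi'(X_j/r)\big]+O\Big(\frac{a_j^{3/2}}r+\frac{a_j^2}{r^2}\Big),\tag{4.7}$$

uniformly in $r$. Suppose that $r^s\ge a_n$ and that, for $n/2\le j\le(1+k_0)n$,

(a) $P\{\chi'(X_j/r)\ne1\}\le1/8$;

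(b) the error term in (4.7) is at most $a_jr^{s/2-1}/16$ in absolute value.

By (a), the expectation in (4.7) is at least $3/4-4/8=1/4$. By (b), it follows that $h_{j+1}^r\ge(1-r^s)h_j^r+a_jr^{s/2-1}/16$. Iterate from $n/2$, using $|h_j^r|\le C$ and $(1-r^s)^{n/4}\le e^{-na_n/4}$. For large $n$, uniformly in such $r$,

$$r^sh_j^r\ge ca_nr^{s/2-1},\qquad3n/4\le j\le(1+k_0)n.\tag{4.8}$$

*Part 3. Case* II. Let $U$ have the limit law in (4.3), which does not depend on $\chi$ or $\mathcal R$. Choose $\delta\in(0,1)$ such that

$$P\{t|U|\notin[\delta,1/\delta]\}\le\tfrac1{10}\qquad\text{for }(1+k_0)^{-1/2}\le t\le\sqrt2.$$

Take $\chi(u)=u$ for $\delta\le|u|\le1/\delta$, with support in $\{\delta/2\le|u|\le2/\delta\}$. Thin out $\{n_k\}$ so that $r_k=\sqrt{a_{n_k}}$ satisfies $r_1<\delta^2/4$ and $r_{k+1}\le r_k^4$. Let $\mathcal R=\{r_k\}$.

The functions $r_k^s\chi(x/r_k)$ have disjoint supports and uniformly bounded $C^s$ norms. Hence (A2.4) holds, and (4.6) gives (A2.3).

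Let $n=n_k$ and $r=r_k$, with $k$ large. Then $r^s\ge a_n$. Property (a) follows from (4.3). Property (b) holds because the error is $O(r^2)$, while $a_jr^{s/2-1}$ has order $r^{1+s/2}$ and $s<2$. By (4.8), this scale contributes at least $cr^{1+s/2}=cb_n$ to $E\psi_j(X_j)$.

The finer scales contribute $O(r_{k+1}^s)=O(r^4)$. Since $|\chi(u)|\le Cu^2$, the coarser scales contribute in absolute value at most

$$Cr_{k-1}^{s-2}EX_j^2\le Cr^{(6+s)/4}=o(r^{1+s/2}).$$

This proves (4.1).

*Part 4. Case* III. Take $\chi(u)=u$ for $|u|\le1$, with support in $[-2,2]$, and let $\mathcal R=\{2^{-k}:k\ge1\}$. The sum in (4.6) is bounded by a geometric series. The sum in (4.5) and its first derivative converge uniformly. The functions $\chi''(x/r)$ are nonzero on disjoint sets, so (A2.4) holds with $s=2$.

Let $r\ge A\sqrt{a_n}$. By Lemma 3.1, the probability in (a) is $O(A^{-2})$ and the error in (b) is $O(a_j/A)$. Both properties hold for a large fixed $A$. By (4.8), each such scale contributes at least $ca_n$, and there are at least $c\log n$ of them. The remaining scales contribute $O(A^2a_n)$ in total. This proves (4.1) with $b_n=a_n\log(n+1)$.

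*Part 5. Case* IV. Let $\xi_n=(\eta_{n-1},\eta_n)$ and $\psi_n(x)=\eta_n+\eta_{n-1}\sin x$. Conditions (A2.3) and (A2.4) are immediate. The variable $X_{j+1}-a_j\eta_j$ is independent of $\eta_j$ and tends to zero in probability. Therefore

$$E\psi_{j+1}(X_{j+1})=\sin(a_j)\,E\cos(X_{j+1}-a_j\eta_j)=a_j(1+o(1)),$$

which gives (4.1).

*Part 6. Case* I. Without white noise, an exogenous sequence can carry its own copy of the trajectory. Let $\zeta_n=0$ and $r_n=a_n^{2/(s+2)}$, so that $b_n=r_n^s=a_n^2/r_n^2$. Define

$$S_1=0,\qquad S_{n+1}=(1-a_n)S_n+a_n(\eta_n+b_n),$$

$$\psi_n(x)=\eta_n+r_n^s\cos\frac{x-S_n}{r_n},\qquad\xi_n=(\eta_n,r_n,S_n).$$

Condition (A2.4) holds. By induction, $X_n=S_n$. Hence $E\psi_j(X_j)=b_j$, which gives (4.1). Assertion (i) follows from Lindeberg's theorem and $b_n=o(\sqrt{a_n})$.

It remains to check (A2.3) and (A2.5). For large $j$ and $j-1/a_j\le i<j$, the coefficient of $\eta_i$ in $S_j$ lies in $[a_j/4,2a_j]$. The conditional characteristic function of $S_j$ has modulus equal to a product of absolute values of cosines. Since $a_j/r_j\to0$ and $|\cos u|\le e^{-u^2/2}$ for $|u|\le\pi/2$, we obtain, for all $j\ge n$,

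$$\Big|E_n\cos\frac{x-S_j}{r_j}\Big|\le C\exp\big(-cb_j\min\{j-n,\ 1/a_j\}\big).$$

Consequently,

$$\sum_{j\ge n}|E_n\psi_j(x)|\le C\sum_{j=n}^{2n}b_ne^{-cb_n(j-n)}+C\sum_{j\ge1}\big(e^{-cjb_j}+e^{-cb_j/a_j}\big)\le C.$$

Here we used that $jb_j$ and $b_j/a_j$ are positive powers of $j$, because $s<2$. This proves (A2.3).

Finally, apply Lemma 3.2 to $f_j=\psi_j(0)-\eta_j$, with $u_j=\Gamma_j(0)$ and $\varepsilon=b_n$. Its maximal partial sum over $O(q_n)$ steps has $L^2$ norm $O(\sqrt{1+q_nb_n})=o(\sqrt{q_n})$. Thus (A2.5) holds with $R_0=1$. □

**Proof of Corollary 2.3.** In each case, $\gamma>\gamma_*$ is equivalent to $nb_n^2\to0$. Whenever $nb_n^2$ is bounded, summing (3.14) over dyadic windows gives

$$\Big\|\sum_{j\le n}X_j\Big\|_2\le C\sqrt n.\tag{4.9}$$

If $\gamma>\gamma_*$, apply Theorem 2.1 to the indices in $[\varepsilon n,n]$. Bound the earlier terms by (4.9), and let $\varepsilon\to0$. This gives $\sqrt n\,\overline X_n\Rightarrow N(0,V)$.

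If $\gamma\le\gamma_*$, take the example of Theorem 2.2 for $q_n=n$, and suppose that $\sqrt n\,\overline X_n\Rightarrow N(0,V)$. Then $M^n(1)$ is tight, so $nb_n^2$ is bounded by Theorem 2.2(ii). By (4.9) and uniform integrability, $E\sqrt n\,\overline X_n\to0$. Hence $EM^n(1)\to0$, which contradicts (4.2). □

## Appendix

**Proof of Lemma 3.1.** The recursion (2.1) itself satisfies (A2.1)–(A2.4), with a quadratic $W$. It is therefore enough to treat $X_n$.

*Part 1. A smoothed perturbation.* Let $p_n$ be the centered Gaussian density with covariance $a_nI$, and set

$$\tilde X_n=X_n+a_n(\Gamma_n*p_n)(X_n)=X_n+O(a_n).$$

Since $\psi_n$ is Lipschitz and $\Gamma_{n+1}$ is bounded,

$$|\psi_n-\psi_n*p_n|\le C\sqrt{a_n},\qquad|\nabla(\Gamma_{n+1}*p_n)|\le C/\sqrt{a_n},\qquad|\Gamma_{n+1}*(p_{n+1}-p_n)|\le C/n.$$

Convolve (3.1) with $p_n$ and substitute in (1.1). Using $|X_{n+1}-X_n|\le Ca_n(1+|X_n|+|\zeta_n|)$, we get

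$$\tilde X_{n+1}=\tilde X_n+a_n[\bar g(\tilde X_n)+\mu_n+\varepsilon_n].$$

Here $\mu_n=(D_n*p_n)(X_n)+\zeta_n$ satisfies $E_n\mu_n=0$, and $|\varepsilon_n|\le C\sqrt{a_n}\,(1+|\tilde X_n|+|\zeta_n|)$.

*Part 2. The moments.* Let $p\ge1$ be an integer. By (A2.2), the gradient of $W^p$ is $O(|x|^{2p-1})$ and its Hessian is $O(|x|^{2p-2})$. With $x=\tilde X_n$, Taylor's formula gives

$$\begin{aligned}E_nW^p(\tilde X_{n+1})\le{}&(1-ca_n)W^p(x)+Ca_n^{3/2}|x|^{2p-1}(1+|x|)\\&+Ca_n^2|x|^{2p-2}(1+|x|)^2+Ca_n^{2p}(1+|x|)^{2p}.\end{aligned}$$

By Young's inequality, for large $n$ the right side is at most $(1-ca_n/2)W^p(x)+Ca_n^{p+1}$. All moments are finite at each fixed time, and $a_n^p/a_{n+1}^p=1+o(a_n)$. Induction therefore gives $EW^p(\tilde X_n)\le Ca_n^p$, and the lemma follows. □
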